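# Minimax Dose-Response Estimation When the Sufficient Confounder Is Learned from Many Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adjusting for a learned sufficient confounder helps only if the learning error can be tolerated. For a twice differentiable dose-response curve, the explicit conditions of Choi, Tang and Li (2026) give the oracle rate only when this error is below $n^{-1/5}$, however smooth the dependence on the confounder. We determine how much error can be tolerated in a feature model. A $d$-dimensional prognostic-balancing sufficient confounder lies within $a$ of the projection of known response features on $D\le n^2$ orthonormal covariate features with bounded leverage. The data are bounded, positivity holds, and the nuisance functions have $q$ derivatives in the dose and $s\ge 1+d/2$ derivatives in the confounder. For every such feature space we construct an estimator with pointwise error of order
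$$
n^{-q/(2q+1)}+a^2+\left\{\frac{\log\big(1+\sqrt{D\log n/n}\big)}{\log n}\right\}^{2s},
$$
and we prove a matching lower bound for additive features of three covariates. Thus the sampling error $(D/n)^{1/2}$ of the confounder enters with power $2s$, up to logarithms, although exact adjustment for the estimated confounder can leave a bias of order $D/n$. When $a=0$, the oracle rate is attainable up to $D\asymp n^{1-q/\{s(2q+1)\}}\log n$ and consistency up to $D=n^{1+o(1)}$. Neither limit can be raised in general. The second range includes cases in which the confounder itself cannot be estimated consistently.

## 1 Introduction

The effect of a continuous treatment, such as a drug dose or the length of a training program, is summarized by the dose-response curve. Doubly robust estimators of this curve require an outcome regression and a conditional treatment density (Kennedy et al., 2017; Colangelo and Lee, 2025). Both are hard to estimate from many covariates. Higher-order influence functions weaken the smoothness that is needed (Robins et al., 2008; Bonvini and Kennedy, 2022), but the requirement still grows with the covariate dimension.

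Recently, Choi, Tang and Li (2026), hereafter CTL, proposed replacing the covariates by a low-dimensional nonlinear *sufficient confounder*, extending the linear reduction of Huang and Chan (2018). They estimate it by generalized sliced inverse regression (GSIR; Lee, Li and Chiaromonte, 2013) and then apply inverse probability weighting (IPW), outcome regression (OR) or augmented inverse probability weighting (AIPW). Let $r_n$ be the error of the first step and $s$ the smoothness of the nuisance functions in the confounder. Their bounds contain $r_n^{s/(s+1)}$ for IPW and OR, and the square of this quantity for AIPW. The purpose of this paper is to find out how far this dependence on the first step can be reduced.

Related theory suggests that $r_n^2$ is the limit. The bias of a learned representation is a product of two errors (Aradillas Fernandez et al., 2026), and such products cannot be improved when only error bounds are known (Balakrishnan, Kennedy and Wasserman, 2023). Gu et al. (2026) and Hu and Simchi-Levi (2026) separate approximation error from stochastic error in partial linear models. For general learners, terms of second order in the stochastic error remain unavoidable. See also Mammen, Rothe and Schienle (2012) and Wu et al. (2026) on regression with estimated covariates.

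Other work goes beyond second order in different settings. Koltchinskii and Li (2023) estimate a *known* $s$-smooth functional of a $D$-dimensional parameter at the rate $n^{-1/2}+(D/n)^{s/2}$. We borrow their Taylor expansion over independent folds. Sawaya, Uematsu and Imaizumi (2024) estimate an unknown monotone link by deconvolution, for a linear index with Gaussian covariates and dimension proportional to $n$. The logarithms in our rate come from polynomial approximation and moment matching, as in Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011), Wu and Yang (2016) and, for discrete confounders, Zeng et al. (2024). To our knowledge, these results do not determine the cost of learning a sufficient confounder when the links are unknown.

We make three contributions, all in the feature model of Section 2, where the first step has sampling error $(D/n)^{1/2}$ and approximation error $a$. First, for $s\ge1+d/2$ and $D\le n/\log n$, we construct an estimator in which these errors contribute only $\{D/(n\log n)\}^s+a^2$. It needs no condition on the distribution of the confounder beyond boundedness, and it is asymptotically equivalent to oracle AIPW when this contribution is negligible. Second, we extend the bound to all $D\le n^2$ and show that it is sharp, logarithms included, for an additive feature space. Third, we give an example in which exact adjustment for the estimated confounder has bias of order at least $D/n$, so that estimating the adjusted mean more accurately cannot give our rate.

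Section 2 introduces the model. Section 3 defines the estimator and Section 4 gives its convergence rate. Section 5 presents the lower bounds and compares them with the conditions of CTL. Section 6 discusses what remains open. All proofs are in the Supplementary Materials at the end.

## 2 Dose-Response Curve and Feature-Based Sufficient Confounders

### 2.1 Sufficient Confounders

We observe $n$ independent copies of $(X,T,Y)$, with $X\in\Omega_X$, $T\in[-1,1]$ and $Y=Y(T)\in[-1,1]$. The covariate space and the distribution may depend on $n$. For definiteness the target dose is $0$.

Following CTL, $Z=z(X)$ is a *sufficient confounder* if $Y(t)\perp T\mid Z$ for all $t$. Under ignorability given $X$, this holds if $Z$ is *balancing*, that is, $T\perp X\mid Z$. It holds in particular if $Z$ is *prognostic-balancing*, that is, $(Y,T)\perp X\mid Z$.

Let $f(t,z)$ be the density of $T$ given $Z=z$, and let $m(t,z)=E(Y\mid T=t,Z=z)$. Using versions that are continuous in $t$, write
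$$
m_0=m(0,\cdot),\qquad f_0=f(0,\cdot),\qquad \alpha_0=1/f_0 .
$$
Our estimand is $\mu=E\{m_0(Z)\}$. It identifies $E\{Y(0)\}$ under consistency and positivity (CTL, Theorem 2.1).

### 2.2 The Feature Model

We are given covariate features $\Phi:\Omega_X\to\mathbb R^D$ and response features $\psi:[-1,1]^2\to[-1,1]^d$. The positive integers $d,s,q$ and the constants $\Lambda\ge2$ and $B\ge3$ are fixed. The quantities $D\le n^2$ and $a\in[0,1]$ may vary with $n$. The $C^s$ norm is the largest supremum norm of a partial derivative of order at most $s$.

**Assumption 1 (Features).** $E\{\Phi(X)\Phi(X)^\top\}=I_D$ and $\sup_x\|\Phi(x)\|_2^2\le\Lambda D$.

Define the population least squares fit
$$
\bar z(x)=E\{\psi(T,Y)\Phi(X)^\top\}\Phi(x),\qquad \bar Z=\bar z(X).
$$

**Assumption 2 (Sufficiency).** There is a sufficient confounder $z:\Omega_X\to[-1,1]^d$ with $\sup_x\|z(x)-\bar z(x)\|_\infty\le a$. Either $z$ is prognostic-balancing or $z=\bar z$.

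**Assumption 3 (Positivity and smoothness).** The density of $T$ given $X$ is at most $B$. For each value of $Z$, the functions $f$ and $mf$ have $C^q$ norm at most $B$ in $t$. The functions $m_0$ and $\alpha_0$ extend to $\mathbb R^d$ with $C^s$ norm at most $B$.

Up to centering, $\bar z$ is the image of $\psi$ under the regression operator of GSIR for the kernel $\Phi(x)^\top\Phi(x')$. Assumption 2 therefore says that $d$ known response features recover a sufficient confounder at the population level, up to error $a$. This is more structure than CTL use, since GSIR enters their theorems only through an error bound. In their three simulation models, $E(T\mid X)$ is a prognostic-balancing confounder in the span of $1,X_1^2,\dots,X_p^2$. Apart from boundedness and uniform positivity, those models have the present form with $\psi=T$ and $a=0$.

The nuisance functions $m_0\{z(x)\}$ and $\alpha_0\{z(x)\}$ need not be close to the span of $\Phi$. Orthonormality amounts to knowing the Gram matrix of the features, a requirement that Theorem 4.2 removes in the well-specified case.

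Throughout, put
$$
v_n=n^{-q/(2q+1)},\qquad \sigma_n=\Big(\frac{D\log n}{n}\Big)^{1/2},\qquad \tau_n=\min(1,\sigma_n),\qquad b_n=\frac{\log(1+\sigma_n)}{\log n},
$$
and
$$
\rho_n=v_n+a^2+b_n^{2s}. \tag{2.1}
$$
If $D\le n/\log n$, then $b_n^{2s}\asymp\{D/(n\log n)\}^s$. If $D=n$, then $b_n\asymp\log\log n/\log n$. The positive constants $c$ and $C$, and the meaning of "large $n$", depend only on $(d,s,q,\Lambda,B)$ and the kernel $K$ below.

## 3 Fold-Corrected AIPW Estimation

### 3.1 Corrected Functions of the Sufficient Confounder

A fold of $N$ observations gives the unbiased estimator
$$
\hat z_l(x)=\frac1N\sum_{i\in\text{fold }l}\psi(T_i,Y_i)\Phi(X_i)^\top\Phi(x) \tag{3.1}
$$
of $\bar z(x)$. We use many such folds to estimate $u\{\bar z(x)\}$ almost without bias, simultaneously for all trigonometric polynomials $u$ of limited degree.

Take $2L$ disjoint folds. Let $\tilde z(x)$ be the coordinatewise median of $\hat z_{L+1}(x),\dots,\hat z_{2L}(x)$, truncated to $[-2,2]^d$. For $k\in\mathbb Z^d$ and an integer $J\le L$, define
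$$
\hat e_k(x)=e^{\mathrm ik^\top\tilde z(x)}\sum_{j=0}^J\frac{\mathrm i^j}{j!}\prod_{l=1}^jk^\top\{\hat z_l(x)-\tilde z(x)\}. \tag{3.2}
$$
Given $\tilde z$, its mean is the Taylor polynomial of $e^{\mathrm ik^\top\bar z(x)}$ about $\tilde z(x)$. For $u(z)=\sum_ku_ke^{\mathrm ik^\top z}$, put
$$
\mathcal Cu(x)=\sum_ku_k\hat e_k(x).
$$
This is real when $u$ is real. The degree of $u$ is the largest $\|k\|_\infty$ with $u_k\ne0$.

### 3.2 Sample Splitting and Cross-Fitting

Let $K$ be bounded and supported on $[-1,1]$, with $\int K=1$ and $\int t^jK(t)\,dt=0$ for $1\le j<q$. Write $K_h=h^{-1}K(T/h)$. Let $L$ be the smallest odd integer that is at least $40\log n$, and set
$$
h=n^{-1/(2q+1)},\qquad \eta=\frac1{30(s+q)},\qquad J=\Big\lfloor\frac{\eta\log n}{\log(e+\sigma_n)}\Big\rfloor,\qquad \omega=\frac{\kappa J}{\tau_n}.
$$
Let $\mathcal F$ consist of the real trigonometric polynomials of degree at most $\omega$ and $C^s$ norm at most $B_1$. The constants $\kappa$ and $B_1$ are specified in Appendix A. For simplicity, $n$ is a multiple of three.

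**Step 1.** Split the data into equal blocks $I_1,I_2,I_3$, and let $\mathbb P_j$ denote the average over $I_j$. Construct $\mathcal C$ from $2L$ folds of $I_1$, each of size $N=\lfloor n/(6L)\rfloor$.

**Step 2.** Estimate the nuisance functions by
$$
\hat m\in\arg\min_{u\in\mathcal F}\mathbb P_2\{K_h\,\mathcal C(u^2)-2K_hY\,\mathcal Cu\},\qquad
\hat\alpha\in\arg\min_{u\in\mathcal F}\mathbb P_2\{K_h\,\mathcal C(u^2)-2\,\mathcal Cu\}.
$$
The second criterion is a corrected form of Riesz regression (Chernozhukov et al., 2021).

**Step 3.** Compute
$$
\hat\mu_3=\mathbb P_3\{\mathcal C\hat m+K_hY\,\mathcal C\hat\alpha-K_h\,\mathcal C(\hat\alpha\hat m)\}.
$$
Average this statistic over the three cyclic permutations of the blocks, truncate the average to $[-2,2]$, and call the result $\hat\mu$.

The correction is applied to the product $\hat\alpha\hat m$ as a single function. The procedure does not use the value of $a$.

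## 4 Convergence Rate and Asymptotic Distribution

The oracle AIPW estimator knows $z$ and both nuisance functions:
$$
\hat\mu_{\mathrm{orc}}=\frac1n\sum_{i=1}^n\varphi_i,\qquad \varphi=m_0(Z)+K_h\,\alpha_0(Z)\{Y-m_0(Z)\}.
$$
It is the leading term of the expansion in Theorem 6.1 of CTL.

**Theorem 4.1.** *Suppose Assumptions 1–3 hold and $s\ge1+d/2$. Then, for large $n$,*
$$
E|\hat\mu-\hat\mu_{\mathrm{orc}}|\le C\,(a^2+b_n^{2s}+n^{-c}v_n)
\qquad\text{and}\qquad
E|\hat\mu-\mu|\le C\rho_n .
$$

**Corollary 4.1.** *Suppose in addition that $a^2+b_n^{2s}=o(v_n)$ and that $V_n=h\,\mathrm{var}(\varphi)$ is bounded away from zero. Then*
$$
(nh/V_n)^{1/2}(\hat\mu-E\varphi)\xrightarrow{d}N(0,1),\qquad |E\varphi-\mu|\le Ch^q .
$$

Thus the correction does not inflate the asymptotic variance. When $a=0$, these results hold for any sufficient confounder, including a balancing confounder learned without outcomes. The condition on $s$ covers $d\in\{1,2\}$ with $s\ge2$, the cases emphasized by CTL.

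The next theorem allows an unknown covariate distribution.

**Theorem 4.2.** *Suppose $\Sigma=E\{\Phi(X)\Phi(X)^\top\}$ is invertible but unknown, $\sup_x\Phi(x)^\top\Sigma^{-1}\Phi(x)\le\Lambda D$, and $D\le n/(\log n)^3$. Suppose $z(x)=E\{\psi(T,Y)\mid X=x\}$ is a sufficient confounder whose coordinates lie in the span of $\Phi$, Assumption 3 holds, and $s\ge1+d/2$. Replace (3.1) by the least squares fit of $\psi$ on $\Phi$ within each fold. Then Theorem 4.1 and Corollary 4.1 hold with $a=0$. In particular,*
$$
E|\hat\mu-\mu|\le C\left[n^{-q/(2q+1)}+\Big(\frac{D}{n\log n}\Big)^{s}\right].
$$

## 5 Lower Bounds

### 5.1 Minimax Lower Bound

Let $X$ be uniform on $[-1,1]^3$, and divide $[-1,1]$ into $M$ equal cells. Consider the functions
$$
\beta x_1+\theta(x_2)+\theta'(x_3),
$$
where $\theta$ and $\theta'$ are constant on each cell. They form a space of dimension $D=2M$. Any orthonormal basis $\Phi$ satisfies $\|\Phi(x)\|_2^2=3x_1^2+2M-1\le2D$, so Assumption 1 holds. Take $\psi=(T,0,\dots,0)^\top$. Let $\mathcal P(D,a)$ be the class of laws with this design that satisfy Assumptions 2 and 3 with a prognostic-balancing $z$.

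**Theorem 5.1.** *For large $n$, every even $D\le n^2$ and every $a\in[0,1]$,*
$$
\inf_{\tilde\mu}\sup_{P\in\mathcal P(D,a)}P\big(|\tilde\mu-\mu|\ge c\rho_n\big)\ge\frac14,
$$
*where the infimum is over all estimators based on the full data $(X_i,T_i,Y_i)_{i\le n}$.*

The main construction makes both nuisance functions oscillate in $z$ with wavelength of order $b_n$ and amplitude of order $b_n^s$. Each step height is a sum of random signs, so the phase of the oscillation depends only on parities of these signs. The data can reveal much about a step height and still reveal almost nothing about its parity. With two step functions, the oscillation becomes a rank-one sign matrix that is too weak to detect.

The construction does not use a weak index or poor overlap. In it, $E(T\mid X)=Z$ has variance bounded away from zero, and the treatment density is at least $1/4$. The laws used for $a=0$ also satisfy the model conditions of Theorem 4.2, so that theorem is sharp as well.

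**Corollary 5.1.** *Let $s\ge1+d/2$, and let $D\le n^2$ be even. The minimax absolute risk over $\mathcal P(D,a)$ is of order $\rho_n$. Consequently:*

1. *The oracle rate $v_n$ is attainable if and only if $a^2=O(v_n)$ and $D=O\big(n^{1-q/\{s(2q+1)\}}\log n\big)$.*
2. *Uniformly consistent estimation is possible if and only if $a\to0$ and $\limsup\log D/\log n\le1$.*

### 5.2 Limits of Adjusting for an Estimated Confounder

We first record the standard rate for the confounder itself.

**Lemma 5.1.** *For even $D$,*
$$
\inf_{\hat z}\sup_{P\in\mathcal P(D,0)}E\int\|\hat z-z\|_2^2\,dP_X\asymp\min(1,D/n).
$$

For $D\asymp n(\log n)^{10}$, for example, $z$ cannot be estimated consistently. Yet for $s\ge1+d/2$ the minimax rate for $\mu$ is $(\log\log n/\log n)^{2s}$. A consistent first step is therefore unnecessary.

Next, for a fixed function $\hat z$, let
$$
\mu(\hat z)=E\big[E\{Y\mid T=0,\hat z(X)\}\big].
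$$
This is the common value of the IPW, OR and AIPW formulas when $\hat z$ is treated as the confounder and its nuisance functions are known exactly.

**Theorem 5.2.** *There is a law $P$, belonging to $\mathcal P(D,0)$ for every even $D$, with the following property. If $n$ is large, $4\le D\le cn$, and $\hat z$ is the estimator (3.1) computed from $n$ observations, then*
$$
E\{\mu(\hat z)-\mu\}\ge cD/n .
$$

Any estimator that tracks $\mu(\hat z)$ with mean absolute error $o(D/n)$ inherits this bias.

### 5.3 Comparison with GSIR-AIPW

Take $q=2$, $a=0$ and $D\asymp n^\gamma$ with $\gamma<1$. By Lemma 5.1, the most favorable first-step rate is $r_n=n^{-\delta}$ with $\delta=(1-\gamma)/2$. The conditions of CTL for kernel-based GSIR-AIPW (their Theorem 6.1 and Corollary 6.3) require
$$
\delta>\max\Big\{\frac{s+1}{5s},\ \frac{3s+2d+4}{20s}\Big\}.
$$
By Corollary 5.1, the exact requirement in our model is $\delta\ge1/(5s)$. Table 1 compares the rate conditions. The regularity assumptions of the two papers are not identical.

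| | $s=2$ | $s=4$ | $s=6$ | $s\to\infty$ |
|---|---|---|---|---|
| Sufficient condition of CTL, $d=1$ | $2/5$ | $1/2$ | $8/15$ | $3/5$ |
| Sufficient condition of CTL, $d=2$ | $3/10$ | $1/2$ | $8/15$ | $3/5$ |
| Necessary for exact adjustment (Theorem 5.2) | $3/5$ | $3/5$ | $3/5$ | $3/5$ |
| Necessary and sufficient, $d\le2$ (Corollary 5.1) | $4/5$ | $9/10$ | $14/15$ | $1$ |

*Table 1. Upper limits on $\gamma$ for the oracle rate $n^{-2/5}$ with $D\asymp n^\gamma$ features.*

The first two rows can improve at most to the third as long as one aims at $\mu(\hat z)$. Beyond that point, additional smoothness is useful only if the sampling error of $\hat z$ is corrected.

## 6 Discussion

The two components of the first-step error have different costs. Approximation error enters (2.1) with power $2$ and sampling error with power $2s$. The feature space should therefore be larger than the one that is best for estimating $z$.

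For instance, suppose the assumptions hold for every $D$ with $a\le CD^{-\beta}$. Balancing the two errors estimates $z$ at the rate $n^{-\delta}$ with $\delta=\beta/(2\beta+1)$. Taking $D\asymp n^{s/(s+2\beta)}$ instead, Theorem 4.1 gives the rate $v_n+n^{-2s\beta/(s+2\beta)}$ for $\mu$. With $q=s=2$ and $d=1$, this is the oracle rate for $\delta\ge1/6$, compared with $\delta>3/10$ in CTL. We do not claim that $1/6$ is optimal, because our lower bound concerns one feature space rather than a nested sequence.

Three further questions remain. First, we have removed knowledge of the Gram matrix only in the well-specified case with $D\le n/(\log n)^3$. Second, we take $\psi$ and $d$ as given, whereas GSIR selects its directions from the data. Third, our tuning constants are chosen for the proofs and are far from practical, and the criteria in Step 2 need not be convex. The estimator establishes what is attainable, and a practical version requires further work.

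# Supplementary Materials

We write $\sigma,\tau,b$ for $\sigma_n,\tau_n,b_n$, and $|k|=\|k\|_1$. Note that
$$
v_n=h^q=(nh)^{-1/2},\qquad \sigma=\tau\max(1,\sigma),\qquad \tau\log(e+\sigma)\asymp\log(1+\sigma).
$$

## A Proofs for Section 4

If $J=0$, then $b\ge c$, and Theorem 4.1 holds because $|\hat\mu|\le2$ and $E|\varphi|\le C$. So assume $J\ge1$. Then $\omega^{-1}\asymp b$ and $\sigma\le n^\eta$. Set
$$
C_0=(500\Lambda)^{1/2},\qquad \kappa=\frac{e^{-1-2/\eta}}{6dC_0}.
$$

### A.1 Preliminaries

**The fold estimators.** Besides independence, we use only the following properties. For every coordinate $r$ and every complex $g\in L_2(P_X)$,
$$
E\hat z_l(x)=\bar z(x),\qquad \mathrm{var}\{\hat z_{l,r}(x)\}\le C_0^2\sigma^2,\qquad \mathrm{var}\Big(\int g\,\hat z_{l,r}\,dP_X\Big)\le\frac2N\int|g|^2dP_X. \tag{A.1}
$$
To verify them, note that $E|\psi_r\Phi(X)^\top v|^2\le\|v\|_2^2$ for every vector $v$. The second property follows with $v=\Phi(x)$, since $2\Lambda D/N\le C_0^2\sigma^2$ for large $n$. The third follows with $v=\int g\Phi\,dP_X$ and Bessel's inequality.

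**The weights.** Let $w$ range over $1$, $K_h$ and $K_hY$, and let $w_0$ be $1$, $f_0$ and $f_0m_0$, respectively. Assumption 3 and Taylor's formula give
$$
E(|w|\mid X)\le C,\qquad E(w^2\mid X)\le C/h,\qquad |E(w\mid Z,\bar Z)-w_0(Z)|\le Cv_n. \tag{A.2}
$$
The last bound uses $E(w\mid Z,\bar Z)=E(w\mid Z)$, which holds in both cases of Assumption 2.

**Trigonometric approximation.** Fix a real Schwartz function $H$ whose Fourier transform is one on $[-1/2,1/2]^d$ and zero outside $[-1,1]^d$. Let $A_\lambda$ be convolution with $\lambda^dH(\lambda\,\cdot)$. If $u$ is $2\pi$-periodic, then $A_\lambda u$ has degree at most $\lambda$, and $u-A_\lambda u$ contains only frequencies with $\|k\|_\infty>\lambda/2$. The moments of $H$ of positive order vanish, so Taylor's formula and Parseval's identity give
$$
\|A_\lambda u\|_{C^s}\le C\|u\|_{C^s},\qquad \|u-A_\lambda u\|_\infty\le C\lambda^{-s}\|u\|_{C^s},\qquad \sum_k|k|^{2s}|u_k|^2\le C\|u\|_{C^s}^2. \tag{A.3}
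$$

Multiply $m_0$ and $\alpha_0$ by a fixed smooth cutoff that is one on $[-1,1]^d$ and supported in $(-\pi,\pi)^d$. Periodize, apply $A_\omega$, and call the results $m_*$ and $\alpha_*$. Choose $B_1$ to be the bound on their $C^s$ norms given by (A.3). Then $m_*,\alpha_*\in\mathcal F$. Since they are Lipschitz,
$$
|m_*(\bar Z)-m_0(Z)|+|\alpha_*(\bar Z)-\alpha_0(Z)|\le C(a+b^s). \tag{A.4}
$$

### A.2 Accuracy of the Correction

**Lemma A.1.** *There are an event $\mathcal G$ with $P(\mathcal G^c)\le Cn^{-4}$ and a random variable $\Delta\ge0$ with*
$$
E\Delta^2\le C(n^{-\eta}v_n^2+b^{4s})
$$
*such that, on $\mathcal G$,*
$$
\big|\mathbb P_j[w\{\mathcal Cu(X)-u(\bar Z)\}]\big|\le C\|u\|_{C^s}\Delta
$$
*for $j=2,3$, all three weights $w$, and all trigonometric polynomials $u$ of degree at most $2\omega$.*

*Proof.* Let $G=\{x:\|\tilde z(x)-\bar z(x)\|_\infty\le2C_0\tau\}$. By (A.1), each coordinate of $\hat z_l(x)$ has error above $2C_0\sigma$ with probability at most $1/4$. By Hoeffding's inequality, the median has such an error with probability at most $e^{-L/8}\le n^{-5}$. Since $\bar z(x)\in[-2,2]^d$, truncation does not increase the error and makes it at most $4\le2C_0$. Hence the event $\mathcal G$ that $X_i\in G$ for all $i\in I_2\cup I_3$ has probability at least $1-dn^{-4}$.

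Put $\xi_k(x)=1_G(x)\{\hat e_k(x)-e^{\mathrm ik^\top\bar z(x)}\}$, so that $\xi_0=0$, and define
$$
\Delta^2=\sum_{j=2,3}\ \sum_w\ \sum_{0<\|k\|_\infty\le2\omega}|k|^{-2s}\,|\mathbb P_j(w\xi_k)|^2 .
$$
The uniform inequality follows from Cauchy–Schwarz and (A.3). To bound $E\Delta^2$, condition on $\tilde z$ for the rest of the proof.

Fix $k$ with $0<\|k\|_\infty\le2\omega$ and $x\in G$. The variables $V_l=k^\top\{\hat z_l(x)-\tilde z(x)\}$, $l\le J$, are independent with mean $V=k^\top\{\bar z(x)-\tilde z(x)\}$. By (A.1) and the choice of $\kappa$,
$$
|V|\le3C_0|k|\tau\le e^{-1-2/\eta}J,\qquad (EV_l^2)^{1/2}\le y:=3C_0|k|\sigma .
$$
In particular $y\le J\max(1,\sigma)$, so
$$
S:=\sum_{j=0}^J\frac{y^j}{j!}\le\max(1,\sigma)^Je^J\le(e+\sigma)^{2J}\le n^{2\eta}. \tag{A.5}
$$

*Bias.* Taylor's formula for $e^{\mathrm iV}$ gives
$$
|E\xi_k(x)|\le\frac{|V|^{J+1}}{(J+1)!}\le e^{-2(J+1)/\eta}\le\exp\Big\{-\frac{2\log n}{\log(e+\sigma)}\Big\}\le n^{-1}+Cb^{2s}. \tag{A.6}
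$$
For the last step, the exponential is at most $n^{-1}$ if $\sigma\le1$. If $\sigma>1$, then $\log(e+\sigma)\le2\log(1+\sigma)$, and it is at most $e^{-1/b}\le Cb^{2s}$.

*Second moment.* By Minkowski's inequality and independence,
$$
\{E|\xi_k(x)|^2\}^{1/2}\le|1-e^{\mathrm iV}|+\sum_{j=1}^J\frac{y^j}{j!}\le2yS. \tag{A.7}
$$

*Variance after integration.* Let $g(x)=E(w\mid X=x)$, which is bounded. With all folds except the $l$th fixed, $\int g\xi_k\,dP_X$ equals a constant plus $\int_GgF_l\,k^\top\hat z_l\,dP_X$, where
$$
F_l=e^{\mathrm ik^\top\tilde z}\sum_{j=l}^J\frac{\mathrm i^j}{j!}\prod_{l'\le j,\ l'\ne l}V_{l'},\qquad \{E|F_l(x)|^2\}^{1/2}\le\sum_{j=l}^J\frac{y^{j-1}}{j!}\le\frac Sl .
$$
The Efron–Stein inequality bounds a variance by the sum of the expected conditional variances, each taken given all other independent inputs. With the third part of (A.1), it yields
$$
\mathrm{var}\Big(\int g\xi_k\,dP_X\Big)\le\sum_{l=1}^J\frac{C|k|^2S^2}{Nl^2}\le\frac{C|k|^2S^2\log n}{n}. \tag{A.8}
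$$

*Summation.* Given $I_1$, the average $\mathbb P_j(w\xi_k)$ has mean $\int g\xi_k\,dP_X$ and variance at most $Cv_n^2\int|\xi_k|^2dP_X$, by (A.2). Thus (A.5)–(A.8) give
$$
E|\mathbb P_j(w\xi_k)|^2\le C\{|k|^2n^{4\eta}(\sigma^2+h\log n)v_n^2+n^{-2}+b^{4s}\}.
$$
Since $2s-2\ge d$ and $\omega\le n$, we have $\sum|k|^{2-2s}\le C\log n$ and $\sum|k|^{-2s}\le C$ over the relevant $k$. Therefore
$$
E\Delta^2\le C\{n^{5\eta}(\sigma^2+h)v_n^2+n^{-2}+b^{4s}\}.
$$
The choice of $\eta$ gives $n^{5\eta}h\le n^{-\eta}$. If $\sigma\le n^{-3\eta}$, then also $n^{5\eta}\sigma^2\le n^{-\eta}$. Otherwise $b\ge cn^{-3\eta}/\log n$. Using $\sigma\le n^\eta$, $v_n^2\le n^{-2/3}$ and $(7+13s)\eta\le2/3$, we then get
$$
n^{5\eta}\sigma^2v_n^2\le n^{7\eta-2/3}\le n^{-13s\eta}\le Cb^{4s}.
$$
This proves the lemma. ∎

### A.3 The Nuisance Estimators

Let $P$ and $\|\cdot\|$ denote the mean and the $L_2$ norm over a new observation. Put
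$$
\delta_m=\hat m(\bar Z)-m_0(Z),\qquad \delta_\alpha=\hat\alpha(\bar Z)-\alpha_0(Z),\qquad \mathcal E=\|\delta_m\|^2+\|\delta_\alpha\|^2 .
$$

**Lemma A.2.** $E\mathcal E\le C(a^2+b^{2s}+n^{-c}v_n)$.

*Proof.* Let $\lambda=(nh)^{1/(2s+d)}$. In $L_2(P_{\bar Z})$, choose an orthonormal basis $\{p_r\}$ for the trigonometric polynomials of degree at most $\lambda$. It has at most $C\lambda^d$ elements. Define
$$
\Gamma_1^2=\sum_{w,r}|(\mathbb P_2-P)\{wp_r(\bar Z)\}|^2,\qquad
\Gamma_2^2=\sum_w\sum_{\|k\|_\infty>\lambda/2}|k|^{-2s}|(\mathbb P_2-P)(we^{\mathrm ik^\top\bar Z})|^2 .
$$
By (A.2), $E\Gamma_1^2\le C\lambda^dv_n^2$ and $E\Gamma_2^2\le C\lambda^{d-2s}v_n^2$.

Let $u$ have degree at most $2\omega$ and $\|u\|_{C^s}\le C$. Split it as $A_\lambda u+(u-A_\lambda u)$. Cauchy–Schwarz and (A.3) give
$$
|(\mathbb P_2-P)\{wu(\bar Z)\}|\le\{\|u(\bar Z)\|+C\lambda^{-s}\}\Gamma_1+C\Gamma_2 .
$$
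Together with Lemma A.1 and (A.2), this shows that on $\mathcal G$
$$
\big|\mathbb P_2(w\,\mathcal Cu)-P\{w_0(Z)u(\bar Z)\}\big|\le C\big\{\Delta+\lambda^{-s}\Gamma_1+\Gamma_2+(\Gamma_1+v_n)\|u(\bar Z)\|\big\}. \tag{A.9}
$$

Replace each term $\mathbb P_2(w\,\mathcal Cu)$ of the criterion for $\hat m$ by $P\{w_0(Z)u(\bar Z)\}$. Up to a constant, the result is $P[f_0(Z)\{u(\bar Z)-m_0(Z)\}^2]$. Now compare the minimizer $\hat m$ with $m_*$, and apply (A.9) to $\hat m^2-m_*^2$ and $\hat m-m_*$. By (A.4), both have $L_2$ norm at most $C(\|\delta_m\|+a+b^s)$. Since $1/B\le f_0\le B$,
$$
\|\delta_m\|^2\le C\big\{a^2+b^{2s}+\Delta+\lambda^{-s}\Gamma_1+\Gamma_2+(\Gamma_1+v_n)(\|\delta_m\|+a+b^s)\big\}.
$$
The same argument applies to $\hat\alpha$, whose population criterion is $P[f_0(Z)\{u(\bar Z)-\alpha_0(Z)\}^2]$ up to a constant. Solving the quadratic inequalities gives, on $\mathcal G$,
$$
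\mathcal E\le C\{a^2+b^{2s}+\Delta+\lambda^{-s}\Gamma_1+\Gamma_2+\Gamma_1^2+v_n^2\}.
$$
Each of the last four terms has mean at most $C(nh)^{-2s/(2s+d)}\le Cn^{-c}v_n$, because $2s>d$. Lemma A.1 bounds $E\Delta$, and $\mathcal E\le C$ on $\mathcal G^c$. ∎

### A.4 Proofs of the Main Statements

*Proof of Theorem 4.1.* Let $\hat\varphi=\hat m(\bar Z)+K_h\hat\alpha(\bar Z)\{Y-\hat m(\bar Z)\}$. By Lemma A.1, $|\hat\mu_3-\mathbb P_3\hat\varphi|\le C\Delta$ on $\mathcal G$. Moreover,
$$
\hat\varphi-\varphi=\delta_m\{1-K_h\alpha_0(Z)\}+\delta_\alpha K_h\{Y-m_0(Z)\}-K_h\delta_m\delta_\alpha .
$$
Hence (A.2) gives
$$
|P(\hat\varphi-\varphi)|\le C(v_n\mathcal E^{1/2}+\mathcal E),\qquad P(\hat\varphi-\varphi)^2\le C\mathcal E/h .
$$
Since $I_3$ is independent of $(\hat m,\hat\alpha)$,
$$
E|\mathbb P_3(\hat\varphi-\varphi)|\le C\{v_n(E\mathcal E)^{1/2}+E\mathcal E\}\le C(v_n^2+E\mathcal E).
$$
The two lemmas now yield
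$$
E\{1_{\mathcal G}|\hat\mu_3-\mathbb P_3\varphi|\}\le C(a^2+b^{2s}+n^{-c}v_n),
$$
and the same bound holds for the other two permutations.

Truncation to $[-2,2]$ is a bounded contraction, and the three exceptional events have probability $O(n^{-4})$. So the same bound holds for the mean distance between $\hat\mu$ and the truncation of $\hat\mu_{\mathrm{orc}}$. Since $|\mu|\le1$, truncation changes $\hat\mu_{\mathrm{orc}}$ by at most $(\hat\mu_{\mathrm{orc}}-\mu)^2$. By (A.2), $|E\varphi-\mu|\le Cv_n$ and $E(\hat\mu_{\mathrm{orc}}-\mu)^2\le Cv_n^2$. Both assertions follow. ∎

*Proof of Corollary 4.1.* Since $|\varphi|\le C/h$, the standardized summands of $\hat\mu_{\mathrm{orc}}$ are bounded by $C(nhV_n)^{-1/2}\to0$. Apply the Lindeberg central limit theorem and then Theorem 4.1. ∎

*Proof of Theorem 4.2.* Put $\bar z=z$, and let $\hat\Sigma_l$ be the Gram matrix of fold $l$. We use the matrix Chernoff bound (Tropp, 2012). For $N$ independent positive semidefinite $D\times D$ matrices with mean $I_D$ and norm at most $R$, it states that their average has an eigenvalue below $1/2$ with probability at most $De^{-N/(8R)}$. Apply it to the matrices $\Sigma^{-1/2}\Phi(X_i)\Phi(X_i)^\top\Sigma^{-1/2}$, with $R=\Lambda D$. Since $N/D\ge c(\log n)^2$, the events $\{\hat\Sigma_l\succeq\Sigma/2\}$ all hold with probability at least $1-n^{-4}$ for large $n$.

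Condition on these events for the folds in $I_1$. Each depends only on the covariates of its own fold. The folds therefore remain independent, and the least squares coefficients $\hat\theta_{l,r}$ remain unbiased. Also,
$$
\mathrm{var}(v^\top\hat\theta_{l,r})\le2\|\Sigma^{-1/2}v\|_2^2/N .
$$
This gives (A.1), which is the only place where Assumption 1 was used. Add the events to $\mathcal G$ and repeat the preceding proofs. ∎

## B Proofs for Section 5

We may take $d=1$, since the remaining coordinates of $z$ can be zero. Let $\nu$ be the uniform law on $[-1,1]\times\{-1,1\}$, and put $\ell(t,y)=1-3t^2+y$. Then
$$
|\ell|\le3,\qquad \int\ell\,d\nu=\int t\ell\,d\nu=0,\qquad \int\ell^2d\nu=9/5 .
$$
Except in Part 3 below, $(T,Y)$ given $X$ has $\nu$-density
$$
1+3zt+U(z)\ell(t,y),\qquad z=z(X), \tag{B.1}
$$
with $|z|\le1/8$ and $|U|\le1/24$. This density is at least $1/2$, the confounder $z$ is prognostic-balancing, and $E(T\mid X)=z(X)$. Direct calculation gives
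$$
f=\frac{1+3zt+U(z)(1-3t^2)}2,\qquad mf=\frac{U(z)}2,\qquad m_0=\frac U{1+U},\qquad \alpha_0=\frac2{1+U}.
$$
Thus Assumption 3 holds whenever $U$ has an extension to $\mathbb R$ with sufficiently small $C^s$ norm. Potential outcomes satisfying consistency and ignorability are given by $Y(t)=\mathrm{sign}\{m(t,Z)-W\}$, with $W$ independent and uniform on $[-1,1]$. Below, $\epsilon_0>0$ is a sufficiently small constant.

### B.1 Proof of Theorem 5.1

We use Le Cam's method. Suppose $\mu$ equals $\mu_0$ under one prior and $\mu_1$ under another, and the two marginal laws of the data are within $1/2$ in total variation. Then every estimator errs by at least $|\mu_1-\mu_0|/2$ with probability at least $1/4$ under some law. It suffices to treat each term of $\rho_n$ separately.

**Part 1: the term $b^{2s}$.** Set
$$
R=4\Big\lceil\frac{2\log n}{\log(e+\sigma)}\Big\rceil,\qquad \lambda=\frac{12\pi R}{\tau},\qquad \epsilon=\epsilon_0\lambda^{-s}.
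$$
Since $D\le n^2$, we have $\lambda^{-1}\asymp b$. Let $j(\cdot)$ denote the cell index, and take
$$
z(x)=x_1/24+\theta_{j(x_2)}+\theta'_{j(x_3)} .
$$
Then $\bar z=z$. Under both priors the $2M$ heights are independent copies of
$$
\theta=\frac{\tau}{24R}\sum_{l=1}^R\varepsilon_l,
$$
where the $\varepsilon_l$ are independent uniform signs. Take $U=0$ under the null prior and $U(z)=\epsilon\sin(\lambda z)$ under the alternative. In both cases $\|U\|_{C^s}\le\epsilon_0$.

Call $\zeta=\prod_l\varepsilon_l$ the parity of $\theta$. Since $\theta^k$ is a polynomial of degree $k$ in the signs,
$$
E(\zeta\theta^k)=0\qquad\text{for }0\le k<R. \tag{B.2}
$$
Also $\lambda\theta=(\pi/2)\sum_l\varepsilon_l$, and $R$ is a multiple of four, so $e^{\mathrm i\lambda\theta}=\zeta$. Therefore
$$
\sin\{\lambda z(x)\}=\zeta_{j(x_2)}\zeta'_{j(x_3)}\sin(\lambda x_1/24). \tag{B.3}
$$

*Separation.* Under the null, $\mu=0$. Under the alternative, put $U_1=\epsilon\sin(\lambda X_1/24)$. By (B.3) and the symmetry of $X_1$, for every value of the heights,
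$$
\mu=-E\Big(\frac{U_1^2}{1-U_1^2}\Big)\le-\frac{\epsilon^2}4\le-cb^{2s}.
$$
Here we used $\lambda/24\ge2\pi$.

*A more informative experiment.* The density (B.1) is the equal mixture of the four densities
$$
1+x_1t/2,\qquad 1+12\theta_{j(x_2)}t,\qquad 1+12\theta'_{j(x_3)}t,\qquad 1+4U(z)\ell(t,y).
$$
Reveal which component generated each observation. This cannot decrease total variation. Let $\mathcal S$ consist of all covariates, all component labels, and the pairs $(T_i,Y_i)$ with labels 1, 2 or 3. The law of $\mathcal S$ is the same under both priors.

Given $\mathcal S$, the pairs with label 4 have a product law $Q_0$ with marginals $\nu$ under the null. Under the alternative, (B.3) shows that their law given $\mathcal S$ and the heights depends on the heights only through the parities. Call this law $Q_{\zeta,\zeta'}$.

*The parities stay hidden.* The likelihood of $\mathcal S$ factorizes over the heights, so the $2M$ parities are independent given $\mathcal S$. Fix one height. The number $N_*$ of observations in $\mathcal S$ whose component involves it is binomial with parameters $n$ and $1/(4M)$. Jensen's inequality, the orthogonality under $\nu$ of products of distinct $t_i$, and $\int(12t)^2d\nu=48$ give
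$$
E\big\{|E(\zeta\mid\mathcal S)|\ \big|\ N_*\big\}
=\int\Big|E\Big\{\zeta\prod_{i=1}^{N_*}(1+12\theta t_i)\Big\}\Big|\,d\nu^{N_*}
\le\Big[\sum_k\binom{N_*}k48^k\{E(\zeta\theta^k)\}^2\Big]^{1/2}.
$$
Now use (B.2), $|\theta|\le\tau/24$ and $E\binom{N_*}k\le\{n/(4M)\}^k/k!$. We obtain
$$
\{E|E(\zeta\mid\mathcal S)|\}^2\le\sum_{k\ge R}\frac{\gamma^k}{k!},\qquad \gamma=\frac{\tau^2n}{24D}=\frac{\log n}{24\max(1,\sigma)^2}.
$$
Since $(e+\sigma)\log(e+\sigma)\le16\max(1,\sigma)^2$,
$$
\frac{e\gamma}R\le\frac{e\log(e+\sigma)}{192\max(1,\sigma)^2}\le\frac1{e+\sigma}.
$$
The series is thus at most $(e\gamma/R)^R\le(e+\sigma)^{-R}\le n^{-8}$. Summing over the parities, the mean total variation distance between their posterior and the uniform law is at most $Dn^{-4}\le n^{-2}$.

*Uniform parities cannot be detected.* This is a second-moment calculation of the kind used for block models (Mossel, Neeman and Sly, 2015). Let $\bar Q$ be the uniform mixture of the $Q_{\zeta,\zeta'}$. Expand the square of its likelihood ratio using two independent copies of the parities, and average over covariates and labels. This gives
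$$
E\int\Big(\frac{d\bar Q}{dQ_0}\Big)^2dQ_0=E(1+\gamma'AA')^n,\qquad \gamma'=\frac14\cdot16\cdot\frac95\,EU_1^2\le8\epsilon^2,
$$
where $A$ and $A'$ are independent averages of $M$ uniform signs. Put $r=n\gamma'/M$. Since $\epsilon^2\le\lambda^{-2}\le Cb^2\le CD/(n\log n)$, we have $r\le C/\log n$.

Let $G$ be an independent standard normal variable. Applying $Ee^{uA}\le e^{u^2/(2M)}$ twice gives
$$
E(1+\gamma'AA')^n\le Ee^{rMAA'}\le Ee^{r^2MA^2/2}=Ee^{r\sqrt M AG}\le Ee^{r^2G^2/2}=(1-r^2)^{-1/2}.
$$
So the mean total variation distance between $\bar Q$ and $Q_0$ is at most $C/\log n$. By the triangle inequality, the two marginal laws are within $n^{-2}+C/\log n\le1/2$ for large $n$.

**Part 2: the term $a^2$.** This is the usual fine-partition argument for structure-agnostic bounds (Balakrishnan, Kennedy and Wasserman, 2023). Take $U(z)=\epsilon_0z$ on $[-1,1]$. Then $m_0''\le-\epsilon_0^2$ on $[-1/8,1/8]$. Under the null, let $z=x_1/24$.

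Under the alternative, let $z=\{x_1+aS(x_2)\}/24$. Here $S$ is formed by dividing $[-1,1]$ into $n^3$ equal intervals and giving the two halves of each interval opposite signs, with independent uniform orientations. The projection of $S(x_2)$ on the feature space is its average over each of the $M$ cells, so $|z-\bar z|\le a/12$.

For every orientation, $S(X_2)$ is a uniform sign independent of $X_1$. Hence $\mu$ is constant under the alternative, and by concavity it is below its null value by at least $\epsilon_0^2(a/24)^2/2$. With probability at least $1-1/n$, no two observations fall in the same interval. On that event the averaged likelihood equals the null likelihood, because (B.1) is now affine in $z$. The total variation distance is at most $1/n$.

**Part 3: the term $v_n$.** Take $z=x_1/24$ and a smooth function $H_0$ supported on $[-1,1]$ with $H_0(0)=1$. Compare the densities
$$
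1+3zt\qquad\text{and}\qquad 1+3zt+\epsilon_0h^qH_0(t/h)\,y .
$$
Both laws belong to $\mathcal P(D,0)$, and their values of $\mu$ are $0$ and $\epsilon_0v_n$. The Kullback–Leibler divergence between the samples is at most $C\epsilon_0^2nh^{2q+1}=C\epsilon_0^2$. Pinsker's inequality completes the proof. ∎

*Proof of Corollary 5.1.* Theorems 4.1 and 5.1 give the order of the risk. If $b^{2s}=O(v_n)$, then $\sigma\to0$, and for $\sigma\le1$ we have $b^2\asymp D/(n\log n)$. This gives the first statement. The second holds because $b\to0$ if and only if $\limsup\log D/\log n\le1$. ∎

### B.2 Proof of Lemma 5.1

The upper bound is attained by (3.1), computed from all observations and truncated to $[-1,1]$. For the lower bound, take $U=0$ and $z=x_1/24+r\varepsilon_{j(x_2)}$, where $\varepsilon\in\{-1,1\}^M$ and $r=\min\{1,(M/n)^{1/2}\}/24$. Changing one sign changes $z$ by $4r^2/M$ in squared $L_2$ norm. The Kullback–Leibler divergence between the corresponding samples is at most $24nr^2/M\le1/24$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) shows that every estimator of $\varepsilon$ has worst-case expected Hamming loss at least $cM$. Rounding an estimator of $z$ to the nearer candidate on each cell gives the bound $cr^2$. ∎

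### B.3 Proof of Theorem 5.2

Use the null law of Part 2, with $z=x_1/24$ and $U(z)=\epsilon_0z$. Let $E_*$ denote expectation over new observations, and put $\hat Z=\hat z(X)$. Since (B.1) is affine in $z$, the density of $(T,Y)$ given $\hat Z$ is (B.1) evaluated at $E_*(Z\mid\hat Z)$. By concavity,
$$
\mu(\hat z)-\mu=E_*\big[m_0\{E_*(Z\mid\hat Z)\}-m_0(Z)\big]\ge\frac{\epsilon_0^2}2E_*\mathrm{var}_*(Z\mid\hat Z). \tag{B.4}
$$

The estimator (3.1) does not depend on the orthonormal basis. Choose the basis consisting of $\sqrt3x_1$, the constant, and $D-2$ centered functions of $x_2$ or $x_3$. Accordingly, write $\hat z(x)=\hat\beta x_1+\hat\beta_0+e(x_2,x_3)$. Since $E\hat\beta=1/24$, the event $\mathcal A=\{1/48\le\hat\beta\le1/12\}$ has probability at least $1-C/n$.

Let $e$ and $e'$ be the values of $e(\cdot)$ at two independent new covariates, and put $\xi=e-e'$. Each coefficient of $e(\cdot)$ has mean zero and variance at least $1/(6n)$, because $E(T^2\mid X)\ge1/6$. At a fixed point, $e(\cdot)$ is an average of $n$ independent centered variables, each bounded by $D$ and with variance at most $D$. Hence, for $4\le D\le n$,
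$$
E\xi^2\ge\frac{D-2}{3n}\ge\frac D{6n},\qquad E\xi^4\le C(D/n)^2 .
$$

Work on $\mathcal A$. Let $p$ be the uniform density of $\hat\beta X_1+\hat\beta_0$, and let $\bar p\le1/(2\hat\beta)$ be the density of $\hat Z$. Then
$$
E_*\mathrm{var}_*(e\mid\hat Z)=\frac12E_*\Big\{\xi^2\int\frac{p(u-e)p(u-e')}{\bar p(u)}\,du\Big\}\ge\frac12E_*\Big\{\xi^2\Big(1-\frac{|\xi|}{2\hat\beta}\Big)\Big\}\ge\frac12E_*\{\xi^2(1-24|\xi|)\}.
$$
Also $\mathrm{var}_*(Z\mid\hat Z)=(24\hat\beta)^{-2}\mathrm{var}_*(e\mid\hat Z)\ge\mathrm{var}_*(e\mid\hat Z)/4$. Averaging over the training sample gives
$$
E\{E_*\mathrm{var}_*(Z\mid\hat Z)\}\ge\frac18\Big[E\xi^2-24E|\xi|^3-\{P(\mathcal A^c)E\xi^4\}^{1/2}\Big]\ge\frac D{8n}\Big\{\frac16-C\Big(\frac Dn\Big)^{1/2}\Big\}.
$$
For $D\le cn$ with $c$ small, this and (B.4) prove the theorem. ∎
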